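# Sharp Generalization Rates under Classical Uniform Stability in Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic compositional optimization (SCO), the risk is a nonlinear function of a $d$-dimensional expectation, which is estimated from $m$ inner examples. Yang, Wei, Yang and Ying bounded the generalization gap linearly in the stability of the learned *parameter*. The non-compositional theory needs less, namely stability of the *value of the loss*. We determine what this classical hypothesis yields for SCO. Suppose that replacing one inner example changes the risk on every test set by at most $\gamma$. For all $d\ge4$, the worst-case expected gap is then of order
$$\min\{\gamma^{1/3},\,d^{1/4}\gamma^{1/2}\}+m^{-1/2}\qquad\text{or}\qquad \min\{\gamma^{1/2},\,d^{1/3}\gamma^{2/3}\}+m^{-1},$$
according as the outer function is Lipschitz or smooth. The upper and lower bounds match up to absolute constants. The stability terms are attained by the unique empirical risk minimizer of a smooth convex problem. Thus the classical theorem that uniform stability implies generalization at the same rate fails for compositional risks, by a polynomial factor that we identify exactly.

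## 1 Introduction

Stochastic compositional optimization concerns problems of the form
$$\min_{x\in\mathcal X}\ \Big\{F(x)=f(g(x))=\mathbb E_\nu\big[f_\nu\big(\mathbb E_\omega[g_\omega(x)]\big)\big]\Big\},\tag{1}$$
where $\mathcal X\subseteq\mathbb R^p$, $g_\omega:\mathcal X\to\mathbb R^d$ and $f_\nu:\mathbb R^d\to\mathbb R$. We call $d$ the *inner dimension*. Examples include policy evaluation, risk-averse learning and AUC maximization. The learner receives $n$ samples of $\nu$ and $m$ samples of $\omega$.

Yang et al. (2023) developed a stability theory for (1) and applied it to the algorithms SCGD (Wang et al., 2017) and SCSC (Chen et al., 2021). Their excess risk bounds all rest on their Theorem 1. It says that if one example moves the output by at most $\epsilon$ in norm, then the expected generalization gap is $O(\epsilon+m^{-1/2})$. They present it as an extension of the corresponding non-compositional theorem.

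The non-compositional theorem, however, has a weaker hypothesis (Bousquet and Elisseeff, 2002; Hardt et al., 2016). It allows the two outputs to be far apart, provided that they have nearly the same loss on all test data. That condition does not depend on the parametrization. It is therefore useful for models with symmetries or flat directions, and for discrete hypothesis classes. This raises the following question.

> Can the compositional theorem be improved so that it needs only stability of the risk values? If not, what does such stability guarantee?

**Our Contributions.** We answer both parts.

- Without a restriction on $d$, stability $\gamma$ of the risk gives a gap of order $\gamma^{1/3}$ for Lipschitz outer functions and $\gamma^{1/2}$ for smooth ones, apart from a sampling term. Both exponents are optimal, even for a convex outer function and affine inner maps. In particular, a $1/m$-stable algorithm can have gap $\Omega(m^{-1/3})$.

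- In inner dimension $d$, we prove the bounds $d^{1/4}\gamma^{1/2}$ and $d^{1/3}\gamma^{2/3}$. The main step shows that exchanging $k$ randomly weighted test examples for training examples costs only $O(\gamma\sqrt{dk})$, where the direct argument gives $\gamma k$.

- We prove matching lower bounds for every $d\ge4$. In these examples the domain has constant diameter, every empirical risk is convex and smooth, and the algorithm is the unique empirical risk minimizer (ERM). The lower bounds also hold for its excess risk.

We also record a parametrization-free condition that restores the linear rate.

### 1.1 Related Work

**Generalization in Compositional Problems.** Hu et al. (2020) studied the sample complexity of ERM for nested risks. Yang et al. (2023) is the closest work to ours, and Pan et al. (2024) extended its framework to several levels of composition. Both papers assume stability of the parameter. So do Wen et al. (2022), who treat listwise losses and obtain a bound proportional to the length of the list. Our Theorem 1 uses the same one-example-at-a-time accounting as that bound. Theorem 2 shows that this accounting is optimal in high dimension, and Theorem 3 improves it in low dimension. We know of no earlier upper or lower bound for (1) under stability of the risk alone.

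**Uniform Stability in the Non-Compositional Setting.** For ordinary losses, the expected gap is at most the stability parameter, and so is the expected excess risk of a stable ERM (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). Later work concerns tail bounds (Bousquet et al., 2020; Dewasurendra, 2026). Nguyen-Cung and Nguyen (2026) obtain sharp bounds for Hilbert-valued statistics. Applied to (1), these require the vector $g_\omega(A(S))$ to be stable, which our hypothesis does not imply. Bassily et al. (2016) handle nonlinear statistics of low sensitivity by a hybrid argument, but assume that the *distribution* of the output is stable, as in differential privacy.

**Techniques Used Here.** Our main lower bound borrows three ideas: the exponential mechanism (McSherry and Talwar, 2007), the distance to instability (Thakurta and Smith, 2013), and convex functions supported on disjoint caps (Feldman, 2016). The upper bound uses standard facts about leverage scores and Fisher information, which we prove where needed.

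**Organization of the Paper.** Section 2 defines the stability notion. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Problem Setting

**Target of Generalization Analysis.** The training set $S$ consists of independent i.i.d. samples $\nu_1,\dots,\nu_n$ and $\omega_1,\dots,\omega_m$. A *test set* $Z$ is any pair of nonempty finite lists $Z_\nu,Z_\omega$ of outer and inner examples, with repetitions allowed. Put
$$g_Z(x)=\frac1{|Z_\omega|}\sum_{\omega\in Z_\omega}g_\omega(x),\qquad F_Z(x)=\frac1{|Z_\nu|}\sum_{\nu\in Z_\nu}f_\nu(g_Z(x)).$$
The choice $Z=S$ gives the empirical risk. For an algorithm $A$, we study
$$\operatorname{Gen}(A)=\mathbb E_{S,A}\big[F(A(S))-F_S(A(S))\big].$$
Vector norms are Euclidean, and $[k]=\{1,\dots,k\}$. We assume measurability and integrability of the risks throughout.

**Uniform Stability of the Risk.** Let $S^{i,\nu}$ and $S^{j,\omega}$ be obtained from $S$ by replacing $\nu_i$ with $\nu_i'$ and $\omega_j$ with $\omega'_j$, respectively. Define
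$$\Lambda(x,x')=\sup_Z|F_Z(x)-F_Z(x')|.$$

**Definition 1 (Risk Stability).** An algorithm $A$ is $(\gamma_\nu,\gamma_\omega)$-*risk stable* if, for all training sets and all replacements,
$$\mathbb E_A\big[\Lambda(A(S),A(S^{i,\nu}))^2\big]\le\gamma_\nu^2,\qquad \mathbb E_A\big[\Lambda(A(S),A(S^{j,\omega}))^2\big]\le\gamma_\omega^2 .$$
The two runs share their internal randomness.

*Remark 1.* Problem (1) is non-compositional when $g_\omega(x)=x$, and also when $d=1$ and $f_\nu(y)=y$. In both cases, for deterministic algorithms, Definition 1 is exactly classical replace-one uniform stability. All our lower bounds use deterministic algorithms.

**Assumption 1.** For all $x$ and $S$, both $\mathbb E_\omega\|g_\omega(x)-g(x)\|^2$ and $\frac1m\sum_j\|g_{\omega_j}(x)-g_S(x)\|^2$ are at most $V_g$.

**Assumption 2.** The outer functions have *order* $s\in\{1,2\}$, in the following sense.

1. For $s=1$, each $f_\nu$ is $L_f$-Lipschitz.
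2. For $s=2$, in addition, each $\nabla f_\nu$ is $C_f$-Lipschitz.

*Remark 2.* Suppose that each $g_\omega$ is $L_g$-Lipschitz, and that a deterministic algorithm moves by at most $\epsilon_\nu$ or $\epsilon_\omega$ when an outer or inner example is replaced. Theorem 1 of Yang et al. (2023) gives
$$\operatorname{Gen}(A)\le L_fL_g(\epsilon_\nu+4\epsilon_\omega)+L_f\sqrt{V_g/m}.\tag{2}$$
Such an algorithm is risk stable with $\gamma_\nu=L_fL_g\epsilon_\nu$ and $\gamma_\omega=L_fL_g\epsilon_\omega$. The natural strengthening of (2) would therefore be $\operatorname{Gen}(A)=O(\gamma_\nu+\gamma_\omega+m^{-1/2})$ for every risk stable algorithm. We show that this is false. Inequality (2) is not used in our proofs.

## 3 Stability and Generalization

Define
$$B_1(k)=3L_f\sqrt{V_g/k},\qquad B_2(k)=2C_fV_g/k,\qquad \rho_s(\gamma,d)=\min\Big\{\gamma^{\frac s{s+2}},\ (\gamma\sqrt d)^{\frac s{s+1}}\Big\}.$$
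The outer sample contributes only the classical term $\gamma_\nu$. Table 1 summarizes the contribution of the inner sample.

**Table 1.** Generalization gap due to the inner sample, for $d\ge4$.

| Outer function | Parameter stability $\epsilon$, by (2) | Risk stability $\gamma$ (this paper) |
|---|---|---|
| Lipschitz | $O(\epsilon+m^{-1/2})$ | $\Theta\big(\min\{\gamma^{1/3},d^{1/4}\gamma^{1/2}\}+m^{-1/2}\big)$ |
| Smooth | $O(\epsilon+m^{-1/2})$ | $\Theta\big(\min\{\gamma^{1/2},d^{1/3}\gamma^{2/3}\}+m^{-1}\big)$ |

### 3.1 Dimension-Free Setting

**Upper Bound.** The first bound follows by evaluating both risks on only $k$ inner examples.

**Theorem 1 (Upper Bound, Dimension-Free).** Let Assumptions 1 and 2 hold, and let $A$ be $(\gamma_\nu,\gamma_\omega)$-risk stable. Then, for every $k\in[m]$,
$$|\operatorname{Gen}(A)|\le\gamma_\nu+k\gamma_\omega+B_s(k).$$

**Lower Bound.** Balancing the last two terms gives $\gamma_\omega^{s/(s+2)}$. Although the argument discards most of the sample, this exponent is optimal.

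**Theorem 2 (Lower Bound, Dimension-Free).** Let $s\in\{1,2\}$ and $m^{-(s+2)/2}\le\gamma\le1$. There is a problem with $d=4m+1$, a deterministic convex outer function and affine $\sqrt2$-Lipschitz inner maps, satisfying Assumptions 1 and 2 with all constants at most $1$, on which some $(0,\gamma)$-risk stable algorithm has
$$\operatorname{Gen}(A)\ge\tfrac1{16}\gamma^{s/(s+2)}.$$

Both theorems are proved in Appendix B.

*Remark 3.* The algorithm in Theorem 2 memorizes its sample. The outer function rewards test mass on memorized points, but caps the reward from any single point. No test set can then detect much change when one memorized point is replaced. The training set spreads its mass over all memorized points and collects a large total reward.

### 3.2 Bounded Inner Dimension

**Upper Bound.** The preceding example uses one inner coordinate for each possible data point. With fewer coordinates, a better bound holds.

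**Theorem 3 (Upper Bound, Inner Dimension $d$).** Under the hypotheses of Theorem 1, for every $k\in[m]$,
$$|\operatorname{Gen}(A)|\le\gamma_\nu+400\,\gamma_\omega\sqrt{dk}+B_s(k).$$

*Remark 4.* The proof, in Appendix C.1, gives the $k$ test examples random weights. In dimension $d$, a typical example can be imitated by changing the other weights by about $\sqrt{d/k}$ in norm, and the randomness hides such a change. The difficulty is that two neighboring outputs have unrelated inner maps, so they require different imitations. Lemma 2 resolves this. It shows that risk stability forces the risk to be nearly constant along the difference of the two imitations. No regularity in $x$ is needed.

**Lower Bound.** The next theorem matches Theorems 1 and 3 simultaneously.

**Theorem 4 (Lower Bound, Empirical Risk Minimization).** Let $s\in\{1,2\}$, $d\ge4$ and $\gamma\in(0,1]$, and suppose that $\rho_s(\gamma,d)\ge(32/m)^{s/2}$. There is a problem with inner dimension $d$ and a deterministic outer function such that:

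1. The domain $\mathcal X$ is a probability simplex, and Assumptions 1 and 2 hold with absolute constants.
2. On $\mathcal X$, every $g_\omega$ is bounded, Lipschitz and smooth, and every $F_Z$ is convex and smooth, all with absolute constants.
3. Every $F_S$ has a unique minimizer $A(S)$, and $A$ is $(0,\gamma)$-risk stable.
4. Both $\operatorname{Gen}(A)$ and $\mathbb E F(A(S))-\min_{\mathcal X}F$ are at least $\rho_s(\gamma,d)/3200$.

The proof is in Appendix C.2. For $s=2$, the example satisfies on $\mathcal X$ all the regularity and convexity conditions that Yang et al. (2023) impose in their convex setting.

Let $\mathcal G_s(m,d,\gamma)$ be the supremum of $\operatorname{Gen}(A)$ over all $(0,\gamma)$-risk stable algorithms and all problems of inner dimension $d$ that satisfy Assumptions 1 and 2 with constants at most $1$.

**Corollary 1 (Sharp Rates).** For $s\in\{1,2\}$, $m\ge1$, $d\ge4$ and $\gamma\in[0,1]$,
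$$\mathcal G_s(m,d,\gamma)\asymp\rho_s(\gamma,d)+m^{-s/2},$$
with absolute implied constants.

*Remark 5.* By (2), parameter stability $m^{-1/2}$ suffices for a gap of order $m^{-1/2}$. In high dimension, risk stability $m^{-1/2}$ guarantees only $m^{-1/6}$ for $s=1$ and $m^{-1/4}$ for $s=2$. A worst-case gap of $O(m^{-1/2})$ holds if and only if
$$\gamma=O\Big(\frac1{m\sqrt{\min\{d,m\}}}\Big)\quad(s=1),\qquad \gamma=O\Big(\frac1{m^{3/4}\sqrt{\min\{d,\sqrt m\}}}\Big)\quad(s=2).$$

### 3.3 Recovering the Linear Rate

For a linear outer function, the risk on a single test example also determines that example's marginal effect on any larger test set. Composition breaks this link. For $s=2$, the marginal effect is the influence function
$$I_Z(x;\omega)=\big\langle\nabla f(g_Z(x)),\,g_\omega(x)-g_Z(x)\big\rangle .$$
Its stability is again independent of the parametrization, and it suffices for a linear bound.

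**Proposition 1.** In the setting of Theorem 1, let $s=2$ and $m\ge2$. Suppose that, for all training sets and replacements,
$$\mathbb E_A\sup_{Z,\omega}\big|I_Z(A(S);\omega)-I_Z(A(S^{j,\omega});\omega)\big|\le\kappa .$$
Then $|\operatorname{Gen}(A)|\le\gamma_\nu+4\kappa+2C_fV_g/m$.

Corollary 1 and Proposition 1 are proved in Appendix C.3.

## 4 Conclusion

We determined the worst-case generalization gap of compositional learning under classical uniform stability, jointly in the stability parameter, the inner sample size and the inner dimension. Parameter stability in the theorem of Yang et al. (2023) cannot be weakened to stability of the risk without a polynomial loss. The loss occurs already for exact ERM on smooth convex problems with four inner coordinates.

Several questions remain. Our lower bounds do not cover $d\le3$. The outer function in Theorem 4 is nonconvex, although the risks are convex in $x$. For convex outer functions, Theorems 1 and 2 settle the dimension-free rate, but we do not know the rate for small $d$. Finally, Theorem 4 uses a very large parameter dimension $p$, and the dependence on $p$ is open.

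## Appendix A. Technical Lemmas

We write $\mathbf e_i$ for a standard basis vector. A *random weight vector* $W$ has independent coordinates, each with density $\cos^2(\pi(w-3)/2)$ on $[2,4]$.

For a matrix $U$ with columns $u_1,\dots,u_N$, let $P$ be the orthogonal projection of $\mathbb R^N$ onto the row space of $U$. The *leverage* of $u_i$ is $h_i=P_{ii}$.

**Lemma 1.** If $u_1,\dots,u_N\in\mathbb R^{d+1}$ are exchangeable, then $\mathbb Eh_i\le(d+1)/N$. Whenever $h_i\le1/2$, we can write $u_i=\sum_{l\ne i}c_lu_l$ with $\|c\|^2\le2h_i$.

*Proof.* Permuting the columns permutes the leverages, and $\sum_ih_i=\operatorname{rank}U\le d+1$. This gives the first claim. Since $UP=U$, we have $(1-h_i)u_i=\sum_{l\ne i}P_{li}u_l$. Since $P^2=P$, we have $\sum_{l\ne i}P_{li}^2=h_i(1-h_i)$. Take $c_l=P_{li}/(1-h_i)$. ∎

The next lemma is the main tool for Theorem 3. It assumes no bound on either function separately.

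**Lemma 2.** Let $\phi,\phi'$ be two continuous functions on $\{w\in\mathbb R^N:\sum_lw_l>0\}$. Let $c,c'\in\mathbb R^N$ satisfy $\sum_lc_l=\sum_lc'_l>0$. Suppose that
$$|\phi(w+tc)-\phi'(w+tc')|\le\Gamma\qquad\text{for all }w\in(0,\infty)^N,\ t\ge0.\tag{3}$$
Then, for a random weight vector $W$ and $\delta=\max\{\|c\|,\|c'\|\}$,
$$\Big|\mathbb E\big[\phi(W+c)-\phi'(W+c')\big]-\mathbb E\big[\phi(W)-\phi'(W)\big]\Big|\le12\,\Gamma\delta.\tag{4}$$

*Proof.* By (3), the left side is at most $2\Gamma$, so we may assume $\delta\le1/2$. Then $W$, $W+c$ and $W+c'$ all lie in $\mathcal B=[3/2,9/2]^N$.

*Shifting the weights.* The density $\mathsf p$ of $W$ is continuously differentiable on $\mathbb R^N$. The coordinates of $\nabla\log\mathsf p(W)$ are $-\pi\tan(\pi(W_l-3)/2)$. They are independent and centered, with variance $\pi^2$. Hence, for any $a\in\mathbb R^N$,
$$\int|\mathsf p(w-a)-\mathsf p(w)|\,dw\le\int|\langle a,\nabla\mathsf p(w)\rangle|\,dw=\mathbb E|\langle a,\nabla\log\mathsf p(W)\rangle|\le\pi\|a\|.$$
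So for $a\in\{c,c'\}$ and any continuous function $u$ on $\mathcal B$,
$$|\mathbb Eu(W+a)-\mathbb Eu(W)|\le\pi\delta\sup_{\mathcal B}|u|.\tag{5}$$

*A nearly invariant direction.* Put $v=c-c'$ and $q=\lceil1/\delta\rceil$, so that $\sum_lv_l=0$ and $q\delta<3/2$. For $w\in\mathcal B$ and $0\le t\le q$, the vector $w-tc'$ has positive coordinates. Applying (3) at this vector gives
$$|\phi(w+tv)-\phi'(w)|\le\Gamma .$$
Define $\psi(w)=\frac1q\sum_{t=0}^{q-1}\phi(w+tv)$. On $\mathcal B$, the last display implies
$$|\phi'-\psi|\le\Gamma,\qquad|\phi-\psi|\le2\Gamma,\qquad|\psi(w+v)-\psi(w)|=\frac{|\phi(w+qv)-\phi(w)|}q\le2\Gamma\delta.\tag{6}$$

*Conclusion.* The quantity inside the absolute value in (4) equals
$$\mathbb E\big[(\phi-\psi)(W+c)-(\phi-\psi)(W)\big]-\mathbb E\big[(\phi'-\psi)(W+c')-(\phi'-\psi)(W)\big]+\mathbb E\big[\psi(W+c)-\psi(W+c')\big].$$
By (5) and (6), these three terms are at most $2\pi\Gamma\delta$, $\pi\Gamma\delta$ and $2\Gamma\delta$ in absolute value. Finally, $3\pi+2<12$. ∎

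The last lemma is the main tool for Theorem 4. It selects features that overfit the sample, together with amplitudes that are small whenever the selection is about to change.

Let $K,r$ be positive integers with $32Kr^2\le m$, and put $N=m^2$ and $\theta=m/(4Kr)$. Let $\omega_j=(i_j,l_j,\sigma_j)$, $j\in[m]$, be independent and uniform on $\Omega=[K]\times[N]\times\{\pm1\}$. For $i\in[K]$ and $v\in\{\pm1\}^N$, define
$$T_i(v)=\sum_{j:\,i_j=i}\sigma_jv_{l_j}.$$

**Lemma 3.** There are deterministic, permutation-invariant functions $v^i\in\{\pm1\}^N$ and $a_i\in[0,1]$ of the sample, for $i\in[K]$, with the following properties.

(a) If $a_i>0$, then $T_i(v^i)\ge\theta$.

(b) Replacing one example changes $(v^i,a_i)$ for at most two indices $i$. For each such index, either $v^i$ is unchanged and $a_i$ changes by at most $4/r$, or both the old and the new value of $a_i$ are at most $4/r$.

(c) For each $i$, $\mathbb P(a_i=1)\ge1/(4e)$.

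*Proof.* Fix real offsets $\xi_v$, to be chosen below. Let $v^i$ maximize the score $T_i(v)+\xi_v$, with ties broken in a fixed order. Let $M_i\ge0$ be its lead over the second-best score. Set
$$a_i=\min\big\{1,\ M_i/r,\ (T_i(v^i)-\theta)_+/r\big\}.$$
Property (a) is immediate.

A replacement affects $T_i$ for at most two indices $i$, and it changes each score by at most $2$. If the maximizer stays the same, then $M_i$ changes by at most $4$ and $T_i(v^i)$ by at most $2$. If the maximizer changes, then the old and new leads sum to at most $4$. This proves (b).

For (c), fix $i$ and take $\xi_v=-r\log E_v$, where the $E_v$ are independent standard exponential variables. Condition on the sample and put $\lambda_v=\exp(T_i(v)/r)$. The variables $\tau_v=E_v/\lambda_v$ are independent exponentials with rates $\lambda_v$, and the score of $v$ is $-r\log\tau_v$. Thus $v$ wins with lead at least $r$ exactly when $\tau_{v'}\ge e\tau_v$ for all $v'\ne v$. This has probability
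$$\frac{\lambda_v}{\lambda_v+e\sum_{v'\ne v}\lambda_{v'}}\ge\frac1e\cdot\frac{\lambda_v}{\sum_{v'}\lambda_{v'}}.$$
Given the sample, let $V$ be drawn with probabilities proportional to $\lambda_v$. Averaging over the sample and the offsets, we obtain
$$\mathbb P(a_i=1)\ge e^{-1}\,\mathbb P\big(T_i(V)\ge\theta+r\big).$$

The labels $l_1,\dots,l_m$ are distinct with probability at least $1/2$. Condition on any distinct values for them. Given the sample, the coordinates of $V$ are independent, and $\sigma_jV_{l_j}$ has mean $\tanh(1/r)\ge3/(4r)$ whenever $i_j=i$. Hence, given only the labels, the variables $\mathbf 1\{i_j=i\}\sigma_jV_{l_j}$ are i.i.d., with mean at least $3/(4Kr)$ and second moment $1/K$. Their sum $T_i(V)$ has mean at least $3\theta$ and variance at most $m/K$. By Chebyshev's inequality, it is below $2\theta$ with probability at most
$$\frac m{K\theta^2}=\frac{16Kr^2}m\le\frac12 .$$

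Since $\theta\ge r$, property (c) holds on average over the offsets. It therefore holds for some fixed offsets. By symmetry, the same offsets work for every $i$. ∎

## Appendix B. Proofs for the Dimension-Free Setting

### B.1 Upper Bound

*Proof of Theorem 1.* **The outer sample.** Let the replacement examples be independent copies. For each $i$,
$$\mathbb Ef(g_S(A(S)))=\mathbb Ef_{\nu_i}\big(g_S(A(S^{i,\nu}))\big).$$
Apply Definition 1 to the test set consisting of $\nu_i$ and $\omega_1,\dots,\omega_m$, and average over $i$. This gives
$$\big|\mathbb E\big[f(g_S(A(S)))-F_S(A(S))\big]\big|\le\gamma_\nu.\tag{7}$$

**Weighted test sets.** For a list $z=(z_1,\dots,z_k)$ of inner examples and a nonzero $w\in[0,\infty)^k$, put
$$\Phi(x,z,w)=f\Big(\frac{\sum_lw_lg_{z_l}(x)}{\sum_lw_l}\Big).$$
Rational weights can be realized by repeating examples. By continuity of $f_\nu$ and averaging over $\nu$, we get
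$$|\Phi(x,z,w)-\Phi(x',z,w)|\le\Lambda(x,x').\tag{8}$$

Draw $J_1,\dots,J_k$ uniformly without replacement from $[m]$, and draw a random weight vector $W\in[2,4]^k$. These draws are independent of each other and of everything else. For $0\le i\le k$, define
$$z^{(i)}=(\omega_{J_1},\dots,\omega_{J_i},\omega'_{J_{i+1}},\dots,\omega'_{J_k}),\qquad R_i=\mathbb E\,\Phi(A(S),z^{(i)},W).$$

**The endpoints.** Condition on $S$, $W$ and $x=A(S)$. The normalized weights $\alpha_l=W_l/\sum_{l'}W_{l'}$ satisfy $\sum_l\alpha_l^2\le\max_l\alpha_l\le2/k$.

For $i=0$, the vectors $g_{z_l}(x)$ are independent with mean $g(x)$. For $i=k$, they have mean $g_S(x)$, and distinct centered vectors have nonpositive expected inner product because we sample without replacement. In both cases, the mean squared deviation of $\sum_l\alpha_lg_{z_l}(x)$ from its mean is at most $2V_g/k$.

Replacing this weighted average by its mean changes the expectation of $f$ by at most $L_f\sqrt{2V_g/k}$. If $s=2$, the linear Taylor term has mean zero, and the change is at most $C_fV_g/k$. Adding the errors at the two endpoints to (7), we obtain
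$$|\operatorname{Gen}(A)|\le\gamma_\nu+B_s(k)+\sum_{i=1}^k|R_i-R_{i-1}|.\tag{9}$$

**One exchange.** Fix $i\in[k]$ and write
$$x=A(S),\qquad x'=A(S^{J_i,\omega}),\qquad D_i(w)=\Phi(x,z^{(i)},w)-\Phi(x',z^{(i)},w).$$
Swapping $\omega_{J_i}$ with $\omega'_{J_i}$ preserves the joint law. It interchanges $x$ with $x'$, and $z^{(i-1)}$ with $z^{(i)}$. Therefore
$$R_i-R_{i-1}=\mathbb ED_i(W).\tag{10}$$
By (8), this is at most $\mathbb E\Lambda(x,x')\le\gamma_\omega$ in absolute value. Substituting into (9) completes the proof. ∎

### B.2 Lower Bound

*Proof of Theorem 2.* **The problem.** Put $k=\gamma^{-2/(s+2)}\in[1,m]$ and $N=4m$; here $k$ need not be an integer. Let $\omega$ be uniform on $[N]$, let $\mathcal X=[0,1]^N$, and set
$$g_\omega(x)=(1-x_\omega,\ x_\omega\mathbf e_\omega)\in\mathbb R\times\mathbb R^N .$$
These maps are affine and $\sqrt2$-Lipschitz. Their norm on $\mathcal X$ is at most $1$, so we may take $V_g=1$.

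Let $\mathcal C=\{z\in[0,1]^N:\|z\|^2\le k\}$, and define
$$\varphi(y)=\max_{z\in\mathcal C}\Big(\langle z,y\rangle-\frac{\|z\|^2}{2k}\Big),\qquad f(y_0,y)=\tfrac12k^{-s/2}\big(y_0+\varphi(y)\big).$$
The function $\varphi$ is convex, and $\nabla\varphi(y)$ is the projection of $ky$ onto $\mathcal C$. Thus $\varphi$ is $\sqrt k$-Lipschitz and has a $k$-Lipschitz gradient. It follows that $f$ satisfies Assumption 2 with constants at most $1$.

Suppose that $y\ge0$ and $\sum_ly_l\le1$. The coordinatewise maximizer $z_l=\min\{1,ky_l\}$ lies in $\mathcal C$, because $\|z\|^2\le\sum_lz_l\le k$. Hence $\varphi(y)=\sum_l\psi(y_l)$, where $\psi(t)=\max_{z\in[0,1]}(zt-z^2/(2k))$. For $t\ge0$,
$$0\le t-\psi(t)\le\frac1{2k},\qquad0\le\psi(t)\le\frac{kt^2}2.\tag{11}$$

**Stability.** Let $A(S)$ be the indicator vector of the set $O=\{\omega_1,\dots,\omega_m\}$. If a test set has inner frequencies $\mu_1,\dots,\mu_N$, then
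$$F_Z(A(S))=\tfrac12k^{-s/2}\Big(1-\sum_{l\in O}\big(\mu_l-\psi(\mu_l)\big)\Big).$$
A replacement removes at most one element of $O$ and adds at most one. By (11), the risk changes by at most $\frac14k^{-s/2-1}=\gamma/4$.

**The gap.** Since $|O|\le N/4$, we have $F(A(S))\ge\frac12k^{-s/2}\cdot\frac34$. The training frequencies $\hat\mu$ satisfy $\mathbb E\sum_l\hat\mu_l^2\le1/m+1/N=5/(4m)$. By (11) and $k\le m$,
$$\mathbb EF_S(A(S))\le\tfrac12k^{-s/2}\cdot\frac k2\cdot\frac5{4m}\le\tfrac12k^{-s/2}\cdot\frac58 .$$
Thus $\operatorname{Gen}(A)\ge k^{-s/2}/16=\gamma^{s/(s+2)}/16$. ∎

## Appendix C. Proofs for Bounded Inner Dimension

### C.1 Upper Bound

*Proof of Theorem 3.* The case $k=1$ follows from Theorem 1. Let $k\ge2$, keep the notation of Appendix B.1, and fix $i\in[k]$. Write $z=z^{(i)}$ and $\Gamma=\Lambda(x,x')$.

**Centering.** Let $W^0$ be $W$ with its $i$-th coordinate set to zero. The test examples that have positive weight under $W^0$ are unaffected by swapping $\omega_{J_i}$ with $\omega'_{J_i}$. The swap therefore changes the sign of $D_i(W^0)$, so $\mathbb ED_i(W^0)=0$. By (10),
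$$R_i-R_{i-1}=\mathbb E\big[D_i(W)-D_i(W^0)\big].\tag{12}$$

**Two leverages.** Put $u_l=(1,g_{z_l}(x))$ and $u'_l=(1,g_{z_l}(x'))$, both in $\mathbb R^{d+1}$. Let $h$ be the leverage of $u_i$ among $u_1,\dots,u_i$. Let $h'$ be the leverage of $u'_i$ among $u'_i,\dots,u'_k$.

Given $S$ and the randomness of $A$, the vectors $u_1,\dots,u_i$ are exchangeable, because $J_1,\dots,J_i$ are. Given $J_1,\dots,J_k$, the sample $S^{J_i,\omega}$ and the randomness of $A$, the point $x'$ is fixed and $z_i,\dots,z_k$ are i.i.d. Lemma 1 therefore gives
$$\mathbb Eh\le\frac{d+1}i,\qquad\mathbb Eh'\le\frac{d+1}{k-i+1}.\tag{13}$$

**Averaging over the weights.** Let $\mathbb E_*$ denote expectation over $(W_l)_{l\ne i}$ with everything else fixed. The quantities $\Gamma$, $h$ and $h'$ do not depend on $W$. We claim that
$$\big|\mathbb E_*\big[D_i(W)-D_i(W^0)\big]\big|\le68\,\Gamma\sqrt{\max\{h,h'\}}.\tag{14}$$
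The left side is at most $2\Gamma$ by (8), so we may assume $h,h'\le1/2$.

Apply Lemma 1 to each of the two families, multiply the coefficients by $W_i\le4$, and pad with zeros. This gives $c,c'\in\mathbb R^{k-1}$, not depending on $(W_l)_{l\ne i}$, such that
$$W_iu_i=\sum_{l\ne i}c_lu_l,\qquad W_iu'_i=\sum_{l\ne i}c'_lu'_l,\qquad\|c\|\le4\sqrt{2h},\qquad\|c'\|\le4\sqrt{2h'}.$$
The first coordinates of these identities show that $\sum_lc_l=\sum_lc'_l=W_i>0$.

Let $\Psi(a,y)=f(y/a)$ for $a>0$, and define
$$\phi(w)=\Psi\Big(\sum_{l\ne i}w_lu_l\Big),\qquad\phi'(w)=\Psi\Big(\sum_{l\ne i}w_lu'_l\Big).$$
For $w\in(0,\infty)^{k-1}$ and $t\ge0$, the difference $\phi(w+tc)-\phi'(w+tc')$ equals $D_i$ evaluated with weight $tW_i$ on $z_i$ and weights $w$ on the other examples. Hence (8) gives hypothesis (3) of Lemma 2. The left side of (4) is exactly the left side of (14). Since $12\cdot4\sqrt2<68$, the claim follows.

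**Summation.** By (12)–(14), the Cauchy–Schwarz inequality and $\mathbb E\Gamma^2\le\gamma_\omega^2$,
$$|R_i-R_{i-1}|\le68\,\gamma_\omega\sqrt{d+1}\,\Big(\frac1{\sqrt i}+\frac1{\sqrt{k-i+1}}\Big).$$
The sum over $i$ is at most $272\,\gamma_\omega\sqrt{(d+1)k}\le400\,\gamma_\omega\sqrt{dk}$. Now apply (9). ∎

### C.2 Lower Bound

*Proof of Theorem 4.* **Parameters.** Write $\rho=\rho_s(\gamma,d)$ and $k=\rho^{-2/s}\in[1,m/32]$. The definition of $\rho$ gives both $\gamma\ge\rho/k$ and $\gamma\ge\rho/\sqrt{kd}$. Set
$$K=\min\{\lfloor k\rfloor,\lfloor d/2\rfloor-1\},\qquad r=\big\lfloor\sqrt{k/K}\big\rfloor,\qquad\Delta=\frac\rho{80},\qquad\lambda=\min\Big\{\frac\gamma2,\frac\Delta{50}\Big\}.$$
Both $K$ and $r$ are positive integers. Moreover $K\ge\min\{k,d\}/5$, and so $Kr\ge\frac12\sqrt{kK}\ge\frac15\sqrt{k\min\{k,d\}}$. Consequently,
$$2K+2\le d,\qquad Kr^2\le k\le\frac m{32},\qquad\Delta\le k^{-s/2},\qquad\frac{8\Delta}{Kr}\le\frac\gamma2.\tag{15}$$
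We use $2K+2$ inner coordinates and set any others to zero. The data distribution is that of Lemma 3.

Fix a smooth nondecreasing function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, is convex on $(-\infty,1/2]$, and satisfies $\chi(1/2)=1/2$ and $\chi'\le2$. One may take the distribution function of a smooth, symmetric, unimodal density that is supported on $[0,1]$ and bounded by $2$.

**The outer function.** For $t,y\in\mathbb R$ and $b,u\in\mathbb R^K$, define
$$f(t,b,u,y)=\chi(t)Q(b,u)+\lambda y,\qquad Q(b,u)=\frac\Delta K\sum_{i=1}^K\chi(\sqrt K\,b_i)\big(1-\chi(4Kr\,u_i)\big).$$
We have $0\le Q\le\Delta\le1$. Each summand depends on its own pair of variables, with first derivatives $O(Kr)$ and second derivatives $O(K^2r^2)$. In particular, the Hessian of $Q$ is block diagonal. Hence, for an absolute constant $C$,
$$\|\nabla Q\|\le C\Delta\sqrt{Kr^2}\le C\Delta\sqrt k,\qquad\|\nabla^2Q\|_{\rm op}\le C\Delta Kr^2\le C\Delta k .$$
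By (15) and the product rule, $f$ satisfies Assumption 2 with absolute constants.

**The inner maps.** Let $\mathcal H\subset\mathbb R^\Omega$ be the finite set of frequency vectors of samples of size $m$. Let $p=|\mathcal H|\ge2$, and let $\mathcal X$ be the probability simplex with coordinates $x_H$, $H\in\mathcal H$. The functions in Lemma 3 are permutation invariant, so we may write them as $v^i(H)$ and $a(H)=(a_1(H),\dots,a_K(H))$.

For $\omega=(i,l,\sigma)$, define $g_\omega(x)=(t,b,u,y)$ by
$$(t,b,u)=\sum_{H\in\mathcal H}\chi(4x_H-2)\Big(2x_H-\frac32,\ \frac{a(H)}{\sqrt K},\ \sigma v^i_l(H)\,\mathbf e_i\Big),\qquad y=\frac1{2\sqrt p}\sum_{H\in\mathcal H}x_H\|H-\mathbf e_\omega\|^2 .$$
At any point of the simplex, at most one coordinate exceeds $1/2$. All other terms of the first sum vanish there, together with their derivatives. Since $\|H-\mathbf e_\omega\|^2\le2$, the coordinate $y$ is linear and $1$-Lipschitz, with values in $[0,1]$. Thus $\|g_\omega\|\le2$ on $\mathcal X$, and the first two derivatives of $g_\omega$ are bounded there by absolute constants. Assumption 1 holds with $V_g=4$.

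**The risks.** Let $\mu$ be any distribution on $\Omega$, and write $F_\mu(x)=f(\mathbb E_{\omega\sim\mu}g_\omega(x))$. This covers $F$, $F_S$ and every $F_Z$. Put
$$U_i(H,\mu)=\sum_{l,\sigma}\mu(i,l,\sigma)\,\sigma v^i_l(H),\qquad Q_H(\mu)=\frac\Delta K\sum_{i=1}^K\chi(a_i(H))\big(1-\chi(4Kr\,U_i(H,\mu))\big).$$
If all $x_H\le3/4$, then $t\le0$ and $\chi(t)=0$. If some $x_H>3/4$, then $\chi(4x_H-2)=1$ for that $H$. In either case,
$$F_\mu(x)=\sum_H\chi\Big(2x_H-\frac32\Big)Q_H(\mu)+\frac\lambda{2\sqrt p}\sum_Hx_H\Big(\|H-\mu\|^2+1-\|\mu\|^2\Big).\tag{16}$$
Here we used $\mathbb E_{\omega\sim\mu}\|H-\mathbf e_\omega\|^2=\|H-\mu\|^2+1-\|\mu\|^2$.

On $\mathcal X$ we have $2x_H-3/2\le1/2$ and $0\le Q_H(\mu)\le1$. So the first term of (16) is nonnegative and convex, with a bounded diagonal Hessian. The second term is linear, with values in $[0,\lambda]$. This proves parts 1 and 2.

**The empirical minimizer.** Let $H$ be the frequency vector of $S$. Then $U_i(H,H)=T_i(v^i)/m$. By Lemma 3(a), we have $4Kr\,U_i(H,H)\ge1$ whenever $a_i(H)>0$. Hence $Q_H(H)=0$.

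For $\mu=H$, the vertex $\mathbf e_H$ therefore minimizes the first term of (16). It is also the unique minimizer of the second term. Thus the ERM is unique, $A(S)=\mathbf e_H$, and $F_S(A(S))\le\lambda$.

**Stability.** At $x=\mathbf e_H$, the first term of (16) equals $\frac12Q_H(\mu)$. By Lemma 3(b), a replacement changes at most two of the $K$ summands in $Q_H(\mu)$. If $v^i$ is unchanged, the $i$-th summand changes by at most $8/r$, since $\chi'\le2$. Otherwise its old and new values both lie in $[0,8/r]$. By (15), for every $\mu$ the risk changes by at most
$$\frac12\cdot\frac\Delta K\cdot2\cdot\frac8r+\lambda\le\gamma .$$
This proves part 3.

**The population risk.** Under the uniform distribution on $\Omega$, every $U_i$ vanishes by symmetry in $\sigma$. Lemma 3(c) gives
$$\mathbb EF(A(S))\ge\frac\Delta{2K}\sum_{i=1}^K\mathbb P(a_i=1)\ge\frac\Delta{8e}\ge\frac\Delta{22}.$$
Evaluating (16) at the barycenter of the simplex shows that $\min_{\mathcal X}F\le\lambda$. We also have $F_S(A(S))\le\lambda$. So both quantities in part 4 are at least
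$$\frac\Delta{22}-\frac\Delta{50}\ge\frac\Delta{40}=\frac\rho{3200}.\qquad∎$$

### C.3 Sharp Rates and the Linear Bound

*Proof of Corollary 1.* **Upper bound.** If $\gamma=0$, take $k=m$ in Theorem 1. Otherwise, Theorem 1 with $k=\min\{m,\lceil\gamma^{-2/(s+2)}\rceil\}$ gives $O(\gamma^{s/(s+2)}+m^{-s/2})$. This suffices when $\gamma\sqrt d>1$. When $\gamma\sqrt d\le1$, Theorem 3 with $k=\min\{m,\lceil(\gamma\sqrt d)^{-2/(s+1)}\rceil\}$ also gives $O((\gamma\sqrt d)^{s/(s+1)}+m^{-s/2})$.

**Lower bound.** Suppose first that $\rho_s(\gamma,d)\ge(32/m)^{s/2}$. In Theorem 4, replace $g_\omega$ by $g_\omega/2$ and $f$ by $c_0f(2\,\cdot)$, where $c_0\in(0,1]$ is a small absolute constant. The constants in Assumptions 1 and 2 become at most $1$, and all risks are multiplied by $c_0$. Hence $\mathcal G_s\ge c_0\rho_s/3200$, which suffices in this case.

In the remaining case, it is enough to show that $\mathcal G_s\ge m^{-s/2}/3$. Use a constant algorithm and a single inner coordinate $g_\omega(x)=\omega$, with $\omega$ uniform on $\{\pm1\}$. Let $\bar\omega$ be the sample mean. For $s=1$, take $f(y)=-|y|$. By Hölder's inequality, the gap is
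$$\mathbb E|\bar\omega|\ge(\mathbb E\bar\omega^2)^{3/2}(\mathbb E\bar\omega^4)^{-1/2}\ge(3m)^{-1/2}.$$
For $s=2$, take $f(y)=-\sqrt{1+y^2}$. The gap is $\mathbb E\sqrt{1+\bar\omega^2}-1\ge\mathbb E\bar\omega^2/3=1/(3m)$. ∎

*Proof of Proposition 1.* Use (9) and (12) with $k=m$. The derivative of $\Phi(x,z,w)$ with respect to $w_i$ is the influence function at $z_i$ of the $w$-weighted test set, divided by $\sum_lw_l$. The hypothesis extends to real weights by continuity of $\nabla f$.

On the segment from $W^0$ to $W$, the weight $w_i$ changes by at most $4$, and $\sum_lw_l\ge2(m-1)$. Therefore
$$\mathbb E|D_i(W)-D_i(W^0)|\le\frac{2\kappa}{m-1}.$$
The sum over $i\in[m]$ is at most $4\kappa$, and $B_2(m)=2C_fV_g/m$. ∎
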